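# The Price of the Exponential Family Assumption in Restless Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karthik, Tan, Mukherjee and Tajer studied fixed-confidence best arm identification with $K$ restless Markov arms whose transition probability matrices (TPMs) are exponential tilts of a known generator, when no arm may wait more than $R$ steps. We determine how much of their rate survives without this assumption. The comparison is made as the gaps between the arms vanish, a limit in which the assumption has no effect for independent or rested arms. For restless arms with arbitrary positive TPMs, the optimal expected stopping time grows by a worst-case factor of order $\min\{K,t\}R/(R-K)$, where $t$ is the uniform mixing time. Let $\kappa=K(R-1)/(R-K)$. With $t$ unrestricted, the factor is exactly $(1+\sqrt\kappa)^2/4$ for two arms. It is asymptotic to $(3-2\sqrt2)K$ when $K$ and $R/K$ grow, and to $\kappa/8$ when $R/K\to1$. A loss of order $K$ occurs with four states, even if all TPMs are known to any fixed precision. In contrast, if the generator is unknown but common to the arms, the factor is at most $4(1-1/K)^2$.

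## 1. Introduction

In best arm identification (BAI), a learner samples one of several random sources at a time and must name the source with the largest mean. In the fixed-confidence regime, the error probability may not exceed $\delta$. The optimal expected number of samples then grows like $\log(1/\delta)$, with a coefficient that depends on what the learner knows about the sources.

Sharp coefficients are usually derived first for a single-parameter exponential family. This was done for independent observations in [2], for rested Markov arms in [3], and for restless Markov arms in [1]. In the first two settings, the restriction is harmless on instances with small gaps. An exponential tilt is the change of distribution that is hardest to detect for a given change of mean, so allowing other changes does not alter the leading term. This paper shows that the restless setting behaves differently, and measures the difference.

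### 1.1 Problem Description

Each of $K$ arms is a finite Markov chain that moves at every time step. The learner sees only the arm it selects, and must revisit each arm within $R>K$ steps. We compare three learners on the same instance.

- The first knows the generator of which all TPMs are tilts, as in [1].
- The second knows only that such a common generator exists.
- The third must be correct for arbitrary positive TPMs.

The *price* of the second or third model is the ratio of its optimal expected stopping time to that of the first, as $\delta\downarrow0$ and then the gaps vanish.

### 1.2 Key Analytical Challenges

**Information after a delay.** An observation made after a delay carries information about several transitions. It may reveal some changes of the TPM almost perfectly and hide others entirely. The value of a sampling rule is therefore an operator on perturbations of the TPM, and the exponential family probes this operator in only one direction.

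**State-dependent sampling.** A sampling rule may react to the delays and last observed states of all arms, and the optimal rule has no known closed form. Our lower bounds must hold against all such rules. Our upper bounds must convert an unspecified rule for the first learner into a good rule for the other two.

### 1.3 Our Contributions

Write $\kappa=K(R-1)/(R-K)$. The main results are collected in Theorem 6.1.

1. **Order of the price.** Among generators with uniform mixing time at most $t\ge2$, the worst-case price of arbitrary TPMs is $\min\{K,t\}R/(R-K)$, up to absolute constants.
2. **Sharp constants.** With $t$ unrestricted, the worst-case price lies between $\kappa/8$ and $(1+\sqrt\kappa)^2/4$. The upper bound is exact for $K=2$ and every $R$. The lower bound is asymptotically exact as $R/K\to1$. When $K,R/K\to\infty$, the price is $(3-2\sqrt2+o(1))K$.
3. **A four-state example.** A symmetric $4\times4$ generator already gives a price of order $K$. Hence no extension of [1] to general TPMs can retain its rate, even on a small neighbourhood of the family.
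4. **A common generator suffices.** An unknown common generator costs at most $4(1-1/K)^2$, whatever the state space, mixing time and $R$. It costs nothing for two arms, and can cost more than $5/4$ for many arms.

### 1.4 Overview of Prior Studies

**Prior works on Markov bandits.** Moulos [3] introduced exponential families of TPMs to BAI, for rested arms. Restless BAI was studied in [4] with TPMs known up to a permutation, and in [1], whose model and sup-inf constant are our starting point. A recent age-of-information variant [5] retains the same exponential family. In [1], the family is motivated by the difficulty of estimating TPMs from delayed observations. To our knowledge, its effect on the optimal rate has not been quantified.

**Prior works on nonparametric BAI.** General classes of independent arms are treated in [6, 7, 8]. Delays play no role in these settings.

**Related works in statistics.** Least favourable submodels go back to Stein [9]. For a fully observed Markov chain, Greenwood and Wefelmeyer [10] showed that empirical averages are efficient; the associated least favourable direction is the score of the exponential tilt. One of our upper bounds uses the chord argument behind the Kantorovich inequality, familiar from efficiency bounds for least squares [11]. Another adapts the classical crossover design, and two of our examples use one-time pads. Proposition 3.2, which supports the main results, combines standard tools from [1, 12, 13, 14].

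### 1.5 Paper Organisation

Section 2 specifies the models, and Section 3 reduces the price to a comparison of quadratic forms. Sections 4 and 5 give the lower and upper bounds, which Section 6 combines. Section 7 concludes. All proofs are in the appendices.

## 2. Preliminaries

### 2.1 Restless Bandit Model

Fix integers $R>K\ge2$, a finite set $\mathcal S$, and a known non-constant $f:\mathcal S\to\mathbb R$. Let $\mathcal P$ be the set of TPMs on $\mathcal S$ with all entries positive. For $Q\in\mathcal P$, let $\mu_Q$ be its stationary law and $\eta(Q)=\sum_i\mu_Q(i)f(i)$ its mean.

An *instance* is $\mathbf P=(P_1,\dots,P_K)\in\mathcal P^K$. The arms are independent chains $(X^a_n)$ with these TPMs and a fixed initial law. A best arm maximises $\eta(P_a)$.

### 2.2 The Exponential Family and Two Larger Models

For $P\in\mathcal P$ and $\theta\in\mathbb R$, the Perron–Frobenius theorem gives a unique TPM of the form
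$$P_\theta(i,j)=c\,P(i,j)\,e^{\theta f(j)}\,v(j)/v(i),\qquad c>0,\ v>0 .$$
It is smooth in $(P,\theta)$, and uniqueness gives $(P_\theta)_\lambda=P_{\theta+\lambda}$. The mean $\eta(P_\theta)$ is strictly increasing in $\theta$ [3, Lemma 2]. Positive generators satisfy the assumptions of [1].

Write $\mathbf P_{\boldsymbol\theta}=(P_{\theta_1},\dots,P_{\theta_K})$. The *known*, *common* and *arbitrary* models are
$$\mathcal C_{\rm kn}=\{\mathbf P_{\boldsymbol\theta}:\boldsymbol\theta\in\mathbb R^K\},\qquad 
\mathcal C_{\rm co}=\{\mathbf Q_{\boldsymbol\theta}:Q\in\mathcal P,\ \boldsymbol\theta\in\mathbb R^K\},\qquad 
\mathcal C_{\rm ar}=\mathcal P^K .$$

Put $\mu=\mu_P$. The *uniform mixing time* $t(P)$ is the least $t$ such that $\frac12\mu(j)\le P^t(i,j)\le\frac32\mu(j)$ for all $i,j$. These inequalities then hold for all higher powers.

### 2.3 Best Arm Identification Policies

At time $n$, a policy selects an arm $A_n$ and observes its state. It begins by selecting each arm once. Afterwards, arm $a$ has a *delay* $d_a$, the time since its last selection, and a last observed state $i_a$. The delays are distinct. We consider only *admissible* policies, which keep all delays at most $R$.

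A policy is *$\delta$-correct on $\mathcal C$* if, under every instance in $\mathcal C$, it outputs a suboptimal arm with probability at most $\delta$, and its stopping time $\tau$ is almost surely finite when the best arm is unique.

## 3. Delays, Designs, and the Small-Gap Limit

### 3.1 Designs

The pair $(\mathbf d,\mathbf i)$ is the state of a finite Markov decision process, in which selecting arm $a$ produces an observation with law $P_a^{d_a}(i_a,\cdot)$. As in [1], let $\Sigma_R(\mathbf P)$ be the polytope of distributions on admissible state-action pairs under which the flow into each state equals the flow out. We call its elements *designs*.

A *cell* is a triple $(a,d,i)$. For a design $\nu$, let $\nu_a(d,i)$ be the probability that the selected arm is $a$, with delay $d$ and last observed state $i$. Put
$$w_a(d)=\sum_i\nu_a(d,i),\qquad w_a=\sum_dw_a(d).$$
An admissible periodic schedule gives a design with $\nu_a(d,i)=w_a(d)\mu_{P_a}(i)$. We use three such schedules.

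- Round robin, $\nu^{\rm rr}$, has $w_a(K)=1/K$.
- The schedule $\nu^{(b)}$ selects arm $b$ for $R-K+1$ consecutive steps and then each other arm once. It has $w_b(1)=(R-K)/R$.
- The schedule $\nu^0$ visits the arms cyclically, in runs whose lengths repeat the $(K-1)$-term pattern $R-K+1,1,\dots,1$. Any $K-1$ consecutive runs last $R-1$ steps, so it is admissible. The long run rotates through all arms, so $w_a(1)=1/\kappa$ for every $a$.

A *basic rule* is an admissible deterministic stationary rule together with one of its recurrent classes.

**Lemma 3.1.**

(a) *The finite list of basic rules is the same for all instances. Their stationary state-action laws $\omega^m(\mathbf P)$ are continuous in $\mathbf P$ and have convex hull $\Sigma_R(\mathbf P)$.*

(b) *From any state, the class of any basic rule can be entered with certainty in at most $K^3+R$ admissible steps.*

(c) *Every design has $\sum_aw_a(1)\le K/\kappa$. If $K=2$, then also $\sum_a[\frac\kappa2w_a(1)+w_a(2)]\le1$.*

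### 3.2 The Optimal Rate in a General Model

Let $\mathrm{Alt}_b$ be the set of instances in $\mathcal C$ in which arm $b$ is suboptimal. If $\mathbf P$ has unique best arm $b$, define
$$T_R(\mathbf P;\mathcal C)=\sup_{\nu\in\Sigma_R(\mathbf P)}\ \inf_{\mathbf Q\in\mathrm{Alt}_b}\ \sum_{a,d,i}\nu_a(d,i)\,D_{\rm KL}\big(P_a^d(i,\cdot)\,\|\,Q_a^d(i,\cdot)\big).\tag{1}$$
We call the sum the *cost* of $\mathbf Q$ under $\nu$. The constant $T_R^\star(\boldsymbol\theta)$ of [1], with parameter space $\mathbb R$, is $T_R(\mathbf P_{\boldsymbol\theta};\mathcal C_{\rm kn})$.

**Proposition 3.2.** *Let $\mathcal C\subseteq\mathcal P^K$ have all sets $\mathrm{Alt}_b$ nonempty. For every $\mathbf P\in\mathcal C$ with a unique best arm,*
$$\lim_{\delta\downarrow0}\ \inf_{\delta\text{-correct on }\mathcal C}\ \frac{\mathbb E_{\mathbf P}[\tau]}{\log(1/\delta)}=\frac1{T_R(\mathbf P;\mathcal C)} .$$
*One family of policies, depending only on $\mathcal C$ and $\delta$, attains the limit at all such $\mathbf P$.*

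The policy in the proof estimates TPMs directly. It avoids sample averages of $f$, which can remain biased when sampling times depend on observed states (see [15]).

### 3.3 Information Operators

Fix the generator $P$. Let $\mathcal H$ be the space of functions $u$ on $\mathcal S^2$ with $\sum_jP(i,j)u(i,j)=0$ for all $i$, with inner product
$$\langle u,u'\rangle=\sum_{i,j}\mu(i)P(i,j)u(i,j)u'(i,j).$$
Every TPM equals $P\circ(1+u)$ for some $u\in\mathcal H$, where $\circ$ is the entrywise product.

Let $g$ solve $g-Pg=f-\eta(P)$. The *score* of $f$ is $e(i,j)=g(j)-Pg(i)$. It is a nonzero element of $\mathcal H$, and we rescale $f$ so that $\|e\|=1$.

For the chain $P$ started at $i$, set
$$S_d(u)=\sum_{n=1}^du(X_{n-1},X_n),\qquad F_{d,i}(u)=\mathbb E_i\Big[\big(\mathbb E_i[S_d(u)\mid X_d]\big)^2\Big].$$
This is the Fisher information of $X_d$ in direction $u$. The polytope $\Sigma=\Sigma_R(P,\dots,P)$ is invariant under permutations of the arms. For $\nu\in\Sigma$, define
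$$J_a(u)=\sum_{d,i}\nu_a(d,i)F_{d,i}(u),\qquad x_a=J_a(e),\qquad y_a=\min_{\langle e,u\rangle=1}J_a(u).$$
We identify the quadratic form $J_a$ with a positive semidefinite operator. When it is invertible, $1/y_a=\langle e,J_a^{-1}e\rangle$. Since $\sum_i\mu(i)F_{1,i}(u)=\|u\|^2$, every periodic schedule satisfies
$$J_a\succeq w_a(1)I.\tag{2}$$

Let $H(x,y)=(1/x+1/y)^{-1}$, with value $0$ if $xy=0$. Fix $\mathbf h\in\mathbb R^K$ with $\Delta_a=h_1-h_a>0$ for all $a\ne1$.

**Lemma 3.3.** *For each of the three models, $T_R(\mathbf P_{\varepsilon\mathbf h};\mathcal C)=\frac12\varepsilon^2G+o(\varepsilon^2)$ as $\varepsilon\downarrow0$. Here*
$$G=\sup_{\nu\in\Sigma}\min_{a\ne1}\Delta_a^2\Phi_a(\nu)>0,$$
*where*
$$\Phi_a^{\rm kn}=H(x_1,x_a),\qquad 
\Phi_a^{\rm co}=\inf_{u\in\mathcal H,\ \lambda_a-\lambda_1=1}\ \sum_bJ_b(u+\lambda_be),\qquad 
\Phi_a^{\rm ar}=H(y_1,y_a).$$

Centring the parameters at zero loses nothing, because every member of the family generates it.

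### 3.4 The Price of a Model

The prices of $\mathcal C_{\rm co}$ and $\mathcal C_{\rm ar}$ are $G^{\rm kn}/G^{\rm co}$ and $G^{\rm kn}/G^{\rm ar}$. By Proposition 3.2 and Lemma 3.3, these are the ratios described in Section 1.1. Let $\Gamma^{\rm co}_{K,R}$ and $\Gamma^{\rm ar}_{K,R}$ be their suprema over $(\mathcal S,P,f,\mathbf h)$. Let $\Gamma^{\rm ar}_{K,R}(t)$ be the latter supremum restricted to $t(P)\le t$.

**Remark 1.** The rested analogue of (1), used in [3], has delay-one weights $w_a\mu_{P_a}(i)$ with $w$ in the simplex. The proof of Lemma 3.3 applies to it with $J_a=w_aI$. Then $x_a=y_a$, so the three constants $G$ coincide. Every loss below is therefore caused by restlessness.

## 4. Lower Bound

Our examples have two independent components. For each component, the information in an observation depends only on the delay, through one of the *profiles*
$$c_\beta(d)=\frac{1+\beta}{1+\beta^d}\sum_{k=0}^{d-1}\beta^k\quad(0\le\beta\le1),\qquad\quad c_{[m]}(d)=d\,\mathbf 1\{d\le m\}\quad(m=1,2).$$
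In particular, $c_0(d)=1$ and $c_1(d)=d$.

**Lemma 4.1.** *Let $c^A,c^B$ be two of these profiles and let $s\in(0,1)$. There is a sequence of positive generators and reward functions, with vectors $e_A,e_B\in\mathcal H$, such that $e=\sqrt s\,e_A+\sqrt{1-s}\,e_B$ and*
$$F_{d,i}(\alpha e_A+\alpha'e_B)=\alpha^2c^A(d)+\alpha'^2c^B(d)+o(1),\tag{3}$$
*uniformly in $i$, $d\le R$ and bounded $\alpha,\alpha'$. If both profiles have the form $c_\beta$, the generators are symmetric $4\times4$ matrices. If $c^B=c_{[1]}$ and $c^A=c_\beta$ with $\beta^t=\frac12$ for an integer $t\ge2$, they satisfy $t(P)\le t$.*

**Proposition 4.2.**

(a) *For $t\ge2$, $\Gamma^{\rm ar}_{K,R}(t)\ge\frac1{16}\min\{K,t\}\frac{R-1}{R-K}$. Also, $\Gamma^{\rm ar}_{K,R}\ge\kappa/8$.*

(b) *$\Gamma^{\rm ar}_{2,R}\ge(1+\sqrt\kappa)^2/4$.*

(c) *Over symmetric four-state generators, the supremum of $G^{\rm kn}/G^{\rm ar}$ is at least $K/8$. As $R/K\to\infty$, it is at least $(3-2\sqrt2-o(1))K$.*

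(d) *$\Gamma^{\rm co}_{K,R}\ge44/35-o(1)$ as $K,R/K\to\infty$.*

In the four-state example, the state consists of a slowly switching sign and a fresh coin toss. The signs of all $K$ arms can be followed at once, whereas each sample shows only one coin. The exponential family ties the two components to one parameter, so the signs identify the best arm. Without that tie, the learner must also estimate $K$ coins.

## 5. Achievability: Designs for the Larger Models

We modify an arbitrary design for the known model by mixing it with periodic schedules and with relabelled copies of itself. Proposition 3.2 turns the resulting bounds into guarantees for policies that do not know $P$. The first step is to bound the information that any design can collect.

**Lemma 5.1.** *Every $\nu\in\Sigma$ satisfies $J_a\preceq I$ and $J_a\preceq38\,t(P)\,w_aI$.*

The first bound compares the design with observing the whole path. The second says that, on average, one sample is worth at most $38\,t(P)$ observed transitions, even when it is taken at an adaptively chosen time.

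**Proposition 5.2.**

(a) *$\Gamma^{\rm ar}_{K,R}(t)\le38\,tR/(R-K)$.*

(b) *$\Gamma^{\rm ar}_{K,R}\le(1+\sqrt\kappa)^2/4$.*

(c) *For every $q\in(0,\frac12)$,*
$$\Gamma^{\rm ar}_{K,R}\le\frac{3\kappa}{4qK}+\min\left\{\frac{(3-2\sqrt2)\kappa}{1-2q}+\frac1{2q},\ \ \frac{\kappa}{8(1-2q)}+\frac K{2q}\right\}.$$

With a common generator, the difficulty is that arms sampled in different ways respond differently to the same error in the generator. We use the given design half the time, and let the arms exchange roles during the other half. Comparing arms within each role cancels the common error.

**Proposition 5.3.** *$\Gamma^{\rm co}_{K,R}\le4(1-1/K)^2$.*

## 6. Theoretical Guarantees

**Theorem 6.1.** *Let $R>K\ge2$ and $\kappa=K(R-1)/(R-K)$.*

1. *For every integer $t\ge2$,*
$$\frac1{16}\min\{K,t\}\frac{R-1}{R-K}\ \le\ \Gamma^{\rm ar}_{K,R}(t)\ \le\ 38\min\{K,t\}\frac R{R-K}.$$
2. *$\kappa/8\le\Gamma^{\rm ar}_{K,R}\le(1+\sqrt\kappa)^2/4$, with equality on the right when $K=2$.*
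3. *$\Gamma^{\rm ar}_{K,R}\sim(3-2\sqrt2)K$ as $K,R/K\to\infty$, and $\Gamma^{\rm ar}_{K,R}\sim\kappa/8$ as $R/K\to1$.*
4. *$1\le\Gamma^{\rm co}_{K,R}\le4(1-1/K)^2$, and $\Gamma^{\rm co}_{K,R}\ge44/35-o(1)$ as $K,R/K\to\infty$.*

This follows from Propositions 4.2, 5.2 and 5.3. For item 1, note that $(1+\sqrt\kappa)^2/4\le\kappa\le KR/(R-K)$. For item 3, take the limit in Proposition 5.2(c) and then let $q\downarrow0$. The first regime has $\kappa\sim K$. The second forces $K\to\infty$ and $K/\kappa\to0$.

**Remark 2.** The alternatives constructed in the proof of Lemma 3.3 are within $O(\varepsilon)$ of $(P,\dots,P)$. The prices are therefore unchanged if the larger models are restricted to any fixed neighbourhood of that point.

**Remark 3.** The loss can also be expressed as an error probability. Suppose that policies $\delta$-correct on $\mathcal C_{\rm kn}$ attain the rate $1/T_R^\star$ at $\mathbf P$. For every $c>T_R(\mathbf P;\mathcal C)/T^\star_R$, they err on some fixed instance of $\mathcal C$ with probability at least $\delta^c$, along a sequence $\delta\downarrow0$ (Appendix B). In the four-state example with small gaps, one may take $c=9/K$.

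## 7. Concluding Remarks and Future Directions

For restless arms, the exponential family supplies information that can be worth a factor of order $K$, and more when the delay constraint is tight. Up to a factor of four, all of this gain comes from knowing that the arms are tilts of one another.

**Future directions.** The best constant for a common generator is determined here only within $[44/35,4]$. For arbitrary TPMs with $K\to\infty$ and $R/K$ fixed, the coefficient of $\kappa$ is determined only within $[1/8,\,3-2\sqrt2]$. Our upper bounds concern positive TPMs and vanishing gaps, and it would be useful to have versions that allow structural zeros or are explicit in the gap.

## Appendix A. Proof of Lemma 3.1

**(a)** By positivity, the possible transitions of the decision process do not depend on the instance. Neither do the recurrent classes. The stationary law on a fixed irreducible class is continuous in the transition probabilities.

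Let $\nu$ be an extreme point of $\Sigma_R(\mathbf P)$. At each state in its support, choose an action to which $\nu$ gives positive mass. By flow conservation, these actions keep the process in the support. A recurrent class of this rule gives some $\omega^m$ supported inside the support of $\nu$. Both $\nu\pm\gamma(\nu-\omega^m)$ are designs for small $\gamma$, so $\nu=\omega^m$.

**(b)** First select all arms once, oldest first. The $k$th oldest has delay at most $R-k+1$ and waits $k-1$ more steps, so this is admissible. Successive rounds whose orders differ by an adjacent transposition have delays at most $K+1\le R$. Thus we can finish a round in any desired order within $K^3$ steps.

Pick $(\mathbf d,\mathbf i)$ in the target class, and finish a round in decreasing order of $d_a$. The true delays are now at most $\mathbf d$ coordinatewise. Run the basic rule from the fictitious state $(\mathbf d,\mathbf i)$, updating it with the true observations.

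Every observation is possible from every state, so the fictitious state stays in the class. Its delays dominate the true ones, which ensures admissibility. After $R$ steps every arm has been selected, and the two states agree.

**(c)** Consider a stationary process with state-action law $\nu$. Any $R$ consecutive selections include all arms, so at least $K-1$ of their $R-1$ adjacent pairs are switches. Hence $\sum_aw_a(1)\le(R-K)/(R-1)=K/\kappa$.

For $K=2$, split time into runs of one arm. Each has length $\ell\le R-1$. Selections with delay two occur exactly after runs of length one. A run of length $\ell\ge2$ contains $\ell-1$ selections with delay one, and
$$\tfrac\kappa2(\ell-1)=\tfrac{R-1}{R-2}(\ell-1)\le\ell.$$
Summing over runs proves the second inequality. ∎

## Appendix B. Proof of Proposition 3.2

Let $N(n)$ be the vector of cell counts up to time $n$. For nonnegative cell weights $w$ and distributions $p=(p_{a,d,i})$ on $\mathcal S$, put
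$$\Psi_b(w,p)=\inf_{\mathbf Q\in\mathrm{Alt}_b}\sum_{a,d,i}w_{a,d,i}\,D_{\rm KL}\big(p_{a,d,i}\,\|\,Q_a^d(i,\cdot)\big).$$
This function is nondecreasing, positively homogeneous and superadditive in $w$.

It is also jointly continuous. As an infimum of continuous functions, it is upper semicontinuous. For lower semicontinuity, fix $\gamma>0$. Any $(w',p')$ close enough to $(w,p)$ has $w'\ge(1-\gamma)w$ and $p'\ge(1-\gamma)p$ entrywise. Writing $\mathrm{Ent}$ for entropy, in each cell and for every $q$,
$$D_{\rm KL}(p'\|q)\ge(1-\gamma)D_{\rm KL}(p\|q)+(1-\gamma)\mathrm{Ent}(p)-\mathrm{Ent}(p').$$
The entropy terms do not involve $q$, and they cancel as $p'\to p$ and $\gamma\downarrow0$.

Let $p(\mathbf P)=(P_a^d(i,\cdot))$, let $b$ be the best arm, and let $T=T_R(\mathbf P;\mathcal C)$. Continuity of $\eta$ keeps $\mathrm{Alt}_b$ away from $\mathbf P$. The design $\nu^0$ and Pinsker's inequality then give $T>0$.

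**Converse.** Assume $\mathbb E_{\mathbf P}\tau<\infty$, and let $\mathcal E$ be the event that the policy stops and outputs $b$. For $\mathbf Q\in\mathrm{Alt}_b$, Wald's identity and data processing give, as in [12, Lemma 1],
$$C_{\mathbf Q}+\sum_{a,d,i}\mathbb E_{\mathbf P}[N_{a,d,i}(\tau)]\,D_{\rm KL}\big(P_a^d(i,\cdot)\|Q_a^d(i,\cdot)\big)\ge(1-\delta)\log\frac1{\mathbb P_{\mathbf Q}(\mathcal E)}-\log2.\tag{4}$$
The constant $C_{\mathbf Q}$ accounts for the first $K$ observations. Since $\mathbb P_{\mathbf Q}(\mathcal E)\le\delta$, we have $\mathbb E_{\mathbf P}\tau\to\infty$.

The numbers of entries into and exits from a state differ by at most one. Every sequence $\delta\downarrow0$ therefore has a subsequence along which the normalised expected state-action counts converge to a design $\nu$. Along it, (4) bounds $\limsup\log(1/\delta)/\mathbb E_{\mathbf P}\tau$ by the cost of every $\mathbf Q$ under $\nu$, and hence by $T$.

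For Remark 3, take the same subsequence, choose $\mathbf Q$ with cost below $cT_R^\star$, and solve (4) for $\mathbb P_{\mathbf Q}(\mathcal E)$. Inequality (4) itself uses correctness only at $\mathbf P$.

**Stopping rule.** Let $\hat p(n)$ consist of the empirical distributions of the observations in each cell, chosen arbitrarily for empty cells. Stop as soon as some arm $b'$ has
$$\Psi_{b'}(N(n),\hat p(n))>\log(1/\delta)+KR|\mathcal S|^2\log(n+1),\tag{5}$$
and output $b'$.

Following [13], put independent uniform priors on the cell distributions. The likelihood ratio of this mixture to the true model is a nonnegative martingale with mean one. A sequence of $N$ observations with empirical law $\hat p$ has mixture probability at least $(N+1)^{-|\mathcal S|}e^{-N\,\mathrm{Ent}(\hat p)}$. A wrong output puts the true instance in $\mathrm{Alt}_{b'}$, so (5) forces the martingale above $1/\delta$. By Ville's inequality, this has probability at most $\delta$.

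**Sampling rule.** Episode $k=1,2,\dots$ has two phases. Changes of rule use Lemma 3.1(b).

1. Run each basic rule for $\lceil\sqrt k\rceil$ steps. Estimate $\hat{\mathbf P}$ from the delay-one transitions in this phase, adding one to every transition count. Let $\hat b$ be a best arm of $\hat{\mathbf P}$.
2. Choose a probability vector $\alpha$ maximising $\Psi_{\hat b}(\sum_m\alpha_m\omega^m(\hat{\mathbf P}),p(\hat{\mathbf P}))$, identifying designs with their cell weights. Run rule $m$ for $\lfloor\alpha_mk\rfloor$ steps.

The episode lasts $k+O(\sqrt k)$ steps.

**Expected stopping time.** The limits in this paragraph are in probability, uniformly over the history before episode $k$. Since $\nu^0$ is a mixture of basic rules, every delay-one cell has positive frequency under some basic rule. Hence $\hat{\mathbf P}\to\mathbf P$. By uniform continuity on compact sets, $\alpha$ is asymptotically optimal for $\mathbf P$. The ergodic theorem for the finitely many basic rules shows that the episode's counts satisfy $N^{(k)}/k-\sum_m\alpha_m\omega^m(\mathbf P)\to0$.

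Thus $Y_k=\Psi_b(N^{(k)},p(\mathbf P))$ satisfies $0\le Y_k\le Ck$ and $\mathbb E[Y_k\mid\text{past}]\ge k(T-o(1))$. The first $m$ episodes last $m^2/2+O(m^{3/2})$ steps. For fixed $\gamma>0$, superadditivity and Azuma's inequality give
$$\Psi_b(N(n),p(\mathbf P))\ge(T-\gamma)n$$
outside an event of probability $O(e^{-c\sqrt n})$.

Successive observations in a cell can be realised as an i.i.d. sequence. By Hoeffding's inequality, all cells with at least $\sqrt n$ observations have $\hat p(n)$ within any fixed tolerance of $p(\mathbf P)$, outside an event of probability $O(ne^{-c\sqrt n})$. The remaining cells have total count $O(\sqrt n)$. Deleting them, and using monotonicity and uniform continuity, gives
$$\Psi_b(N(n),\hat p(n))\ge(T-2\gamma)n$$
outside events whose probabilities are summable and do not depend on $\delta$.

By (5), $\mathbb E_{\mathbf P}\tau$ is finite and at most $(1+o(1))\log(1/\delta)/(T-2\gamma)$. Let $\gamma\downarrow0$. ∎

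## Appendix C. Proof of Lemma 3.3

**Expansions.** The derivative of $\log P_\theta(i,j)$ at zero has the form $f(j)+\phi(j)-\phi(i)-c$ and has zero row means. For $g=f+\phi$, this says $Pg=\phi+c$. Hence $g-Pg=f-c$, so $c=\eta(P)$ and
$$P_\theta=P\circ(1+\theta e+O(\theta^2)).\tag{6}$$
For $Q=P\circ(1+u)$,
$$\eta(Q)-\eta(P)=\mu_Q(g-Pg)=\mu_Q(Q-P)g=\langle e,u\rangle+O(\|u\|^2).\tag{7}$$
If $Q=P\circ(1+\varepsilon u+o(\varepsilon))$, summing over paths gives
$$Q^d(i,j)=P^d(i,j)\big(1+\varepsilon\,\mathbb E_i[S_d(u)\mid X_d=j]+o(\varepsilon)\big).$$
For a second such matrix $Q'$ with direction $u'$, it follows that
$$D_{\rm KL}\big(Q^d(i,\cdot)\|Q'^d(i,\cdot)\big)=\tfrac12\varepsilon^2F_{d,i}(u-u')+o(\varepsilon^2).\tag{8}$$

For the known, common and arbitrary models respectively, let $\mathcal L$ be $\{(\lambda_be)_b\}$, $\{(u+\lambda_be)_b\}$ and $\mathcal H^K$. Since $\min_r[xr^2+y(1-r)^2]=H(x,y)$, in each case
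$$\Phi_a(\nu)=\inf\Big\{\sum_bJ_b(z_b):z\in\mathcal L,\ \langle e,z_a-z_1\rangle=1\Big\}.$$

**Upper bound.** Along any sequence $\varepsilon\downarrow0$, optimal designs in (1) have a subsequence converging to some $\nu\in\Sigma$. Fix $a\ne1$ and $z\in\mathcal L$ with $\langle e,z_a-z_1\rangle>\Delta_a$. The model contains an instance with
$$Q_b=P\circ\big(1+\varepsilon(h_be+z_b)+o(\varepsilon)\big).\tag{9}$$
In the common model, for example, tilt $P\circ(1+\varepsilon u)$ by $\varepsilon(h_b+\lambda_b)$. By (7), this instance is in $\mathrm{Alt}_1$ for small $\varepsilon$. By (6) and (8), its cost is $\frac12\varepsilon^2\sum_bJ_b(z_b)+o(\varepsilon^2)$. Now minimise over $a$ and $z$.

**Lower bound.** Fix $\nu\in\Sigma$ and put $\tilde\nu=(1-\gamma)\nu+\gamma\nu^0$. Lemma 3.1(a) gives designs for $\mathbf P_{\varepsilon\mathbf h}$ converging to $\tilde\nu$. For these designs, choose alternatives $\mathbf Q$ within $\varepsilon^3$ of the infimum in (1).

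Their cost is $O(\varepsilon^2)$ by the upper bound. All delay-one cells have weights bounded away from zero, so Pinsker's inequality gives $Q_b=P+O(\varepsilon)$. Along a subsequence, (9) holds for some $z\in\mathcal H^K$ and a fixed arm $a$ beats arm 1. By (7), $\langle e,z_a-z_1\rangle\ge\Delta_a$.

We check that $z\in\mathcal L$. Tilting a matrix $Q$ by $\vartheta$ multiplies $Q(i,i)/Q(j,j)$ by $e^{\vartheta(f(i)-f(j))}$. Thus a tilt relating two matrices within $O(\varepsilon)$ of $P$ has $\vartheta=O(\varepsilon)$. Smoothness and (6) give $z_b\in\mathbb Re$ in the known model, and $z_b-z_1\in\mathbb Re$ in the common model.

By (8), the cost is at least $\frac12\varepsilon^2\Delta_a^2\Phi_a(\tilde\nu)+o(\varepsilon^2)$, and $\Phi_a(\tilde\nu)\ge(1-\gamma)\Phi_a(\nu)$. Let $\gamma\downarrow0$ and optimise over $\nu$. Finally, (2) applied to $\nu^0$ gives $G>0$. ∎

## Appendix D. Proof of Lemma 4.1

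The definitions of $e$ and $F_{d,i}$ make sense for any irreducible aperiodic chain. We first realise each profile with $\|e\|=1$, allowing zero entries.

**A switching sign.** For $\beta<1$, take $\mathcal S=\{\pm1\}$ and $P(i,j)=(1+\beta ij)/2$. A suitable multiple of $f(i)=i$ has score $e(i,j)=(j-\beta i)/\sqrt{1-\beta^2}$. Then $P(i,j)e(i,j)=\frac j2\sqrt{1-\beta^2}$, so
$$\mathbb E_i[S_d(e)\mathbf 1\{X_d=j\}]=\frac j2\sqrt{1-\beta^2}\sum_{k=0}^{d-1}\beta^k .$$
Square this, divide by $P^d(i,j)=(1+\beta^dij)/2$, and sum over $j$. The result is $F_{d,i}(e)=c_\beta(d)$. The case $\beta=1$ is a limit.

**A one-step pad.** Let $\xi_n$ be uniform signs and $U_n$ be uniform on $\{1,\dots,L\}$, all independent, with $L\ge2$. Put
$$W_n=U_{n-1}+\xi_n,\qquad X_n=(U_n,W_n),\qquad f=W-U.$$
This is a Markov chain that reaches its stationary law in two steps. The function $g=W$ has $Pg=U$, so $e(X_{n-1},X_n)=\xi_n$.

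Consecutive states reveal $\xi_n$, giving $F_{1,i}(e)=1$. For $d\ge2$, we have $\mathbb E_i[S_d(e)\mid X_d]=\mathbb E[\xi_d\mid W_d]$. This is $\pm1$ if $W_d\in\{0,1,L,L+1\}$ and zero otherwise. Hence $F_{d,i}(e)=2/L$, and $L\to\infty$ gives $c_{[1]}$.

**A two-step pad.** Add independent uniform keys $V_n\in\{\pm1\}^2$. Append $(V_n,B_n,C_n)$ to the preceding state, where, with coordinatewise multiplication,
$$B_n=V_{n-1}\cdot(\xi_n,1),\qquad C_n=B_{n-1}\cdot(1,\xi_n).$$
This chain reaches its stationary law in three steps and has the same score. Since $C_2=V_0\cdot(\xi_1,\xi_2)$, we get $F_{2,i}(e)=2$.

For $d\ge3$, the keys $V_{d-2},V_{d-1},V_d$ are fresh. The triple $(V_d,B_d,C_d)$ is therefore independent of all the $\xi_n$ and $U_n$, and again $F_{d,i}(e)=2/L$. This gives $c_{[2]}$.

**Products and positivity.** Take the product $P^0$ of two such chains, with $f=\sqrt s\,f_A+\sqrt{1-s}\,f_B$. Let $e_A,e_B$ be the scores of $f_A,f_B$. Scores are linear in the function and the components are independent, so (3) holds. Two switching signs give a positive symmetric $4\times4$ matrix.

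In the other cases, replace $P^0$ by $(1-\gamma)P^0+\gamma\mathbf 1\mu^\top$, which is positive and has the same stationary law. The scores vary continuously with $\gamma$. Moreover,
$$F_{d,i}(u)=\sum_j\frac{\big(\mathbb E_i[S_d(u)\mathbf 1\{X_d=j\}]\big)^2}{P^d(i,j)}$$
is continuous in $(P,u)$, including at zero entries, because its $j$th term is at most $d^2\|u\|_\infty^2P^d(i,j)$. Choose $\gamma$ small after choosing the components, and divide $f,e_A,e_B$ by $\|e\|=1+o(1)$. This preserves (3).

For a switching sign times a one-step pad and $t\ge2$, we have $|P^t(i,j)/\mu(j)-1|=(1-\gamma)^t\beta^t$. This proves the claim about mixing. ∎

## Appendix E. Proof of Proposition 4.2

Take all $\Delta_a=1$, and put $m_a^A=\sum_dw_a(d)c^A(d)$ and $m_a^B=\sum_dw_a(d)c^B(d)$. By (3) with $d=1$, the vectors $e_A,e_B$ are asymptotically orthonormal. Uniformly over designs,
$$x_a=s\,m_a^A+(1-s)m_a^B+o(1),\qquad y_a\le\Big(\frac s{m_a^A}+\frac{1-s}{m_a^B}\Big)^{-1}+o(1).\tag{10}$$
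The inequality follows by minimising over $\alpha,\alpha'\ge0$ with $\alpha\sqrt s+\alpha'\sqrt{1-s}=1$. These errors vanish with $K,R$ fixed, and $H$ is uniformly continuous, so we omit them below.

If $r_a\ge0$ and $\sum_ar_a\le W$, then
$$\min_{a\ne1}H(r_1,r_a)\le W/K.\tag{11}$$
Indeed, the smallest $r_a$ with $a\ne1$ has $r_1+(K-1)r_a\le W$, while $(1/r_1+1/r_a)(r_1+(K-1)r_a)\ge K$.

**(a)** Take $c^A=c_\beta$, $c^B=c_{[1]}$ and $s=\frac12$. Round robin gives $G^{\rm kn}\ge c_\beta(K)/(4K)$. Every design has $y_a\le2w_a(1)$, so Lemma 3.1(c) and (11) give $G^{\rm ar}\le2/\kappa$. The price is at least $c_\beta(K)\kappa/(8K)$.

For $\beta=1$, this is $\kappa/8$. For $\beta^t=\frac12$, use $c_\beta(K)\ge\sum_{k<K}\beta^k\ge\frac12\min\{K,t\}$.

**(b)** Take $K=2$, $c^A=c_{[2]}$ and $c^B=c_{[1]}$. Round robin gives $G^{\rm kn}\ge s/2$.

For any design, let $m^A,m^B$ be the averages of $m^A_a,m^B_a$ over the two arms. Lemma 3.1(c) reads $m^A+(\kappa-1)m^B\le1$. Now use $H(y_1,y_2)\le(y_1+y_2)/4$, concavity of the harmonic mean in (10), and Cauchy–Schwarz:
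$$H(y_1,y_2)\le\frac12\Big(\frac s{m^A}+\frac{1-s}{m^B}\Big)^{-1}\le\frac12\Big(\sqrt s+\sqrt{(1-s)(\kappa-1)}\Big)^{-2}.$$
The price is at least $\big(s+\sqrt{s(1-s)(\kappa-1)}\big)^2$. At $s=(1+\kappa^{-1/2})/2$, this equals $(1+\sqrt\kappa)^2/4$.

**(c)** Take $c^A=c_1$ and $c^B=c_0$. Every design has $y_a\le w_a/(1-s)$, so $G^{\rm ar}\le1/((1-s)K)$.

Under $\nu^{(1)}$, the delays of each arm over one period sum to the period, so $m_a^A=1$. Also $m_1^B=(R-K+1)/R$. Hence $G^{\rm kn}\ge s/2$ always, and $G^{\rm kn}\ge s/(1+s)-o(1)$ as $R/K\to\infty$. Take $s=\frac12$ for the first claim and $s=\sqrt2-1$ for the second.

**(d)** Use the profiles of (c) with $s=\frac14$, so that $G^{\rm kn}\ge\frac15-o(1)$. Every design has $m_b^A=\sum_dd\,w_b(d)\le1$, because the waiting intervals of an arm are disjoint.

Given a design, choose $a\ne1$ with $w_a\le1/(K-1)$. In $\Phi_a^{\rm co}$, take
$$\lambda_1=-r,\qquad\lambda_a=1-r,\qquad\lambda_b=0\ \text{ otherwise},\qquad u=\tfrac r2\sqrt{1-s}\,e_B,$$
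with $r=4/11$. Then
$$\Phi_a^{\rm co}\le sr^2+s(1-r)^2+\frac{(1-s)r^2}4+\frac1{K-1}=\frac7{44}+\frac1{K-1}.$$
The ratio of $1/5$ to $7/44$ is $44/35$. ∎

## Appendix F. Proof of Lemma 5.1

Realise $\nu$ as follows. Draw $(\mathbf d,\mathbf i)$ from its state marginal, start arm $a$ in state $i_a$ at time $-d_a$, and select arms according to $\nu(a\mid\mathbf d,\mathbf i)$. The state-action pair has law $\nu$ at every time $m\ge0$. Conditionally on $A_m$ and the history before $m$, the path of each arm from its last observation onwards is a Markov chain with TPM $P$.

Fix $u$ with $\|u\|=1$, and let $v(i)=\sum_jP(i,j)u(i,j)^2$, so that $\mu v=1$.

**First bound.** The summands of $S_d(u)$ are martingale differences. Conditional Jensen therefore gives $F_{d,i}(u)\le\sum_{k<d}P^kv(i)$. Consequently,
$$nJ_a(u)\le\mathbb E\sum_{m=0}^{n-1}\mathbf 1\{A_m=a\}\sum_{k=m-d_a(m)}^{m-1}v(X_k^a)\le R\|v\|_\infty+\sum_{k=0}^{n-1}\mathbb E\,v(X_k^a),$$
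since the intervals are disjoint. Divide by $n$ and let $n\to\infty$ to get $J_a(u)\le1$.

**Second bound.** Let $t=t(P)$. We first show that
$$F_{d,i}(u)\le2\sum_{k<\min\{d,t\}}P^kv(i)+35t.\tag{12}$$
Only $d>t$ needs proof. Let $Z_\ell$ be the sum of the terms of $S_d(u)$ with indices in
$$(d-(\ell+1)t,\ d-\ell t]\cap(t,d],\qquad\ell\ge0.$$
Each $Z_\ell$ has mean zero. Each of its increments starts at time at least $t$, so $\mathbb E_iZ_\ell^2\le\frac32t$.

Since $P^t\ge\frac12\mathbf 1\mu^\top$, we have $P^{\ell t}\ge(1-2^{-\ell})\mathbf 1\mu^\top$. Thus $X_d$ can be generated from the path up to time $d-\ell t$ using an independent coin which, with probability $1-2^{-\ell}$, makes $X_d$ a fresh draw from $\mu$. Conditioning also on this coin gives
$$\|\mathbb E_i[Z_\ell\mid X_d]\|_2^2\le2^{-\ell}\cdot\tfrac32t.$$
By the triangle inequality,
$$\|\mathbb E_i[S_d(u)-S_t(u)\mid X_d]\|_2^2\le\tfrac32t\,(1-2^{-1/2})^{-2}\le17.5\,t .$$
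Applying Jensen to $S_t(u)$ and using $(x+y)^2\le2x^2+2y^2$ proves (12).

As in the first bound, $\sum_{d,i}\nu_a(d,i)\sum_{k<\min\{d,t\}}P^kv(i)$ is at most the upper long-run average over $k$ of
$$\mathbb E\big[v(X_k^a)\,\mathbf 1\{a\text{ is selected in }(k-t,k]\}\big].$$
For $k\ge t$, split this event according to the first selection time $m$ in $(k-t,k]$. Each of the $t$ resulting events has probability at most $w_a$, and is determined by $A_m$ and the history before $m$. On it, the previous observation of arm $a$ was made by time $k-t$. The conditional law of $X_k^a$ is therefore at most $\frac32\mu$.

The displayed expectation is thus at most $\frac32tw_a$. With (12), this gives $J_a(u)\le(3+35)tw_a$. ∎

## Appendix G. Proof of Proposition 5.2

Fix a design $\nu$ with all $x_a>0$; other designs contribute zero to $G^{\rm kn}$. It suffices to find a design $\nu'$ for which
$$\frac{H(x_1,x_a)}{H(y_1',y_a')}=\frac{1/y_1'+1/y_a'}{1/x_1+1/x_a}\tag{13}$$
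is at most the claimed bound for every $a\ne1$. Primes denote quantities computed under $\nu'$.

**(a)** Take $\nu'=\sum_bw_b\nu^{(b)}$. By (2), $y_a'\ge w_a(R-K)/R$. By Lemma 5.1, $x_a\le38tw_a$.

**(b)** Suppose $0\preceq J\preceq I$, and put $x=J(e)$. For $p,q>0$, the convex function $z\mapsto1/(p+qz)$ lies below its chord on $[0,1]$. The spectral theorem gives
$$\langle e,(pI+qJ)^{-1}e\rangle\le\frac x{p+q}+\frac{1-x}p.\tag{14}$$
Take $\nu'=q\nu+(1-q)\nu^0$ and $p=(1-q)/\kappa$. Then $J_a'\succeq pI+qJ_a$ by (2). Lemma 5.1 and (14) yield
$$\frac{x_a}{y_a'}\le\frac{x_a}p-\frac{q\,x_a^2}{p(p+q)}\le\frac{p+q}{4pq}=\frac14\Big(\frac1q+\frac\kappa{1-q}\Big).$$
For $q=1/(1+\sqrt\kappa)$, the right side is $(1+\sqrt\kappa)^2/4$.

**(c)** Take $\nu'=q\nu+q\nu^{(1)}+(1-2q)\nu^0$. Since $R\ge3$, we have $(R-K)/R\ge2K/(3\kappa)$. Thus (2) and (14) give
$$\frac1{y_1'}\le\frac{3\kappa}{2qK},\qquad\frac1{y_a'}\le\frac1q+\frac{(1-x_a)\kappa}{1-2q}.$$
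The denominator on the right of (13) is at least $1+1/x_a\ge2$. The first bound follows from
$$\max_{0\le x\le1}\frac{x(1-x)}{1+x}=3-2\sqrt2.$$

For the second bound, replace $\nu$ in the mixture by its average over all permutations of the arms. Choose $b$ with $x_b=\bar x:=\max_cx_c$. Under the averaged design, every arm's operator dominates $J_b/K$. Hence
$$\frac1{y_a'}\le\frac Kq+\frac{(1-\bar x)\kappa}{1-2q},$$
and the bound on $1/y_1'$ is unchanged. The denominator is at least $2/\bar x\ge2$, and $\bar x(1-\bar x)/2\le1/8$. ∎

## Appendix H. Proof of Proposition 5.3

Given $\nu$, let $\nu'$ put weight $\frac12$ on $\nu$ and weight $\frac1{2(K-1)}$ on each of its $K-1$ nontrivial cyclic relabellings. Then
$$J_b'=\frac12J_b+\frac1{2(K-1)}\sum_{c\ne b}J_c .$$
Fix $u\in\mathcal H$ and $\boldsymbol\lambda\in\mathbb R^K$. Let $\bar\lambda$ be the average of its coordinates and $\bar\lambda_{-c}$ the average without coordinate $c$. Convexity of $J_c$ and the inequality $J_c(z)+J_c(z')\ge\frac12J_c(z-z')$ give
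$$\begin{aligned}
\sum_bJ_b'(u+\lambda_be)
&\ge\frac12\sum_c\big[J_c(u+\lambda_ce)+J_c(u+\bar\lambda_{-c}e)\big]\\
&\ge\frac14\sum_cx_c(\lambda_c-\bar\lambda_{-c})^2
=\frac{K^2}{4(K-1)^2}\sum_cx_c(\lambda_c-\bar\lambda)^2 .
\end{aligned}$$
If $\lambda_a-\lambda_1=1$, the terms $c=1$ and $c=a$ of the last sum contribute at least $H(x_1,x_a)$. Therefore, for every $a\ne1$,
$$\Phi_a^{\rm co}(\nu')\ge\frac{K^2}{4(K-1)^2}\,\Phi_a^{\rm kn}(\nu).$$
Lemma 3.3 completes the proof. ∎
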